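\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vcdim}{\mathrm{VC}\text{-}\mathrm{dim}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{prop}{Proposition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\title{On the Vapnik-Chervonenkis dimension of balls and Euclidean subspaces of normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a $d$-dimensional real normed space whose balls of radius one have VC dimension at most $d+k$ contains an isometrically Euclidean subspace of codimension at most $k(k+4)$, and at most $3k+1$ when $d\geq k^2+7k+3$. This needs no regularity of the norm. If the tangent cones of the unit ball are polyhedral, as they are for smooth and for polyhedral norms, the codimension is at most $2k$. Hence every norm of this kind without a Euclidean plane has VC dimension at least $\lfloor 3d/2\rfloor$, the value for the cube. For smooth norms and $k<\lfloor d/2\rfloor$ the codimension is at most $k$, which is optimal up to one.
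\end{abstract}

\section{Introduction}

A family $\mathcal E$ of sets \emph{shatters} a finite set $S$ if every subset of $S$ has the form $E\cap S$ with $E\in\mathcal E$. The \emph{Vapnik-Chervonenkis dimension} $\vcdim(\mathcal E)$ is the supremum of the sizes of the shattered sets. It controls how many samples are needed to learn a member of $\mathcal E$ \cite{VC}. For a real normed space $X$ of dimension $d\geq2$, let $\cB_X$ be the family of its closed balls, and let $\cU_X\subset\cB_X$ consist of those of radius one. Since the unit ball is symmetric, $\vcdim(\cU_X)$ is also the largest number of its translates that form a Venn diagram, a quantity studied by Gr\"unbaum \cite{Gr}.

Two cases are classical. For Euclidean balls the VC dimension is $d+1$, by Dudley \cite{Du}. For $X=\ell_\infty^d$, Naiman and Wynn \cite{NW} showed that $\vcdim(\cU_X)=\lfloor 3d/2\rfloor$. The formula $\vcdim(\cB_X)=\lfloor(3d+1)/2\rfloor$ for this space was announced by Despr\'es \cite{De} and proved by G\'omez G\'omez and Kaufmann \cite{GK}. They obtained it from the \emph{degenerate balls}, the limits of balls whose centers escape to infinity, and they proposed a study of these objects in general normed spaces.

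The general case, raised also by Pestov \cite{Pe}, is much less understood. Nasz\'odi and Taschuk \cite{NT} proved that homothets of a convex body have VC dimension at most $3$ in the plane, while translates can have infinite VC dimension in $\R^3$. Recently Bhusal, Do, Merkurjev, Miller and Wojtowytsch \cite{BDMMW} constructed norms with infinite VC dimension and proved the lower bound $5\lfloor d/3\rfloor$ for all balls of $\ell_1^d$. For an arbitrary norm they list even the lower bound $d+1$ as open.

\medskip

In this work we ask what a small VC dimension says about the norm. We find that it forces large Euclidean subspaces, and that for a wide class of norms the number $\lfloor3d/2\rfloor$ is the exact threshold below which they must appear.

A subspace is \emph{Euclidean} if the norm on it comes from a scalar product. Write $e(X)$ for the largest dimension of such a subspace. By a degenerate ball of $X$ we mean a translate of a tangent cone of the unit ball at a boundary point. These cones are half-spaces if the norm is smooth (that is, differentiable away from the origin). They are polyhedra if the norm is smooth, or polyhedral, or a maximum of finitely many smooth norms.

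\begin{mainthm}
Let $k\geq0$ be an integer and suppose that $\vcdim(\cU_X)\leq d+k$.
\begin{enumerate}
\item For every norm, $e(X)\geq d-k(k+4)$. If $d\geq k^2+7k+3$, then $e(X)\geq d-3k-1$.
\item If the degenerate balls of $X$ are polyhedra, then $e(X)\geq d-2k$.
\item If $X$ is smooth and $k<\lfloor d/2\rfloor$, then $e(X)\geq d-k$.
\end{enumerate}
\end{mainthm}

The same conclusions follow if $\vcdim(\cB_X)\leq d+k$. For spaces with polyhedral degenerate balls, part 2 reads
\begin{equation}\label{eq:threshold}
\vcdim(\cU_X)\geq\frac{3d-e(X)}2 .
\end{equation}
Thus such a space either contains a Euclidean plane or has $\vcdim(\cU_X)\geq\lfloor3d/2\rfloor$, and the cube shows that this number cannot be increased. By part 3, a smooth space with $\vcdim(\cU_X)<\lfloor3d/2\rfloor$ has a Euclidean subspace of more than half its dimension. In Section 3 we give smooth spaces with $\vcdim(\cU_X)\leq d+k$ and $e(X)=d-k+1$. So all the linear bounds above have the right order, and part 3 is within one of the truth.

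The proof goes through an invariant of shadow boundaries. Write $N$ for the norm and assume for a moment that it is $C^2$. The shadow boundary in a direction $v$ consists of the unit vectors $x$ with $\nabla N(x)\cdot v=0$. Its conormal plane at $x$ is spanned by $\nabla N(x)$ and $D^2N(x)v$. The \emph{shadow rank} $\nu(Y)$ of a subspace $Y$ is the largest number of these planes, for one $v\in Y$, that are linearly independent on $Y$. The definition for arbitrary norms is given in Section 2. We call $Y$ \emph{ridge-free} if no edge (one-dimensional face) of the dual unit ball of $X$ has endpoints that are linearly independent on $Y$.

Blaschke \cite{Bl} proved that a convex body of dimension at least three with planar shadow boundaries is an ellipsoid. Our first result is an analogue in higher codimension.

\begin{thmx}
A ridge-free subspace $Y$ contains a Euclidean subspace of dimension at least $\dim Y-2\nu(Y)$. If $X$ is smooth and $d\geq2\nu(X)+2$, then $e(X)\geq d-\nu(X)$.
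\end{thmx}

The second result bounds the shadow rank by the VC dimension. Each independent conormal plane will provide three shattered points at the cost of two dimensions, as a pair of coordinates does for the degenerate balls of $\ell_\infty^d$ in \cite{GK}.

\begin{thmx}
Suppose that $\vcdim(\cU_X)\leq d+k$. Then there are an integer $0\leq m\leq k$ and a ridge-free subspace $Y$ of codimension at most $m(2k+4-m)$ with $\nu(Y)\leq k-m$. Instead of this bound on the codimension, one can have:
\begin{enumerate}
\item codimension $2m$, if the degenerate balls are polyhedra, and $Y=X$, if $X$ is smooth;
\item codimension at most $3m+1$, if the norm has a Hessian of rank at least $3k+2$ at some point.
\end{enumerate}
\end{thmx}

Since $m(2k+4-m)+2(k-m)\leq k(k+4)$, Theorems A and B give all of the Main Theorem except the second assertion of part 1. For that assertion, the Remark after the proof of Theorem A supplies a Hessian of rank at least $d-k(k+4)-1\geq3k+2$. We then apply both theorems again and use $3m+1+2(k-m)\leq3k+1$.

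\medskip

Section 2 contains the proofs of Theorems A and B.

\section{Proof of main results}

We take $X=(\R^d,N)$. The standard scalar product, with norm $|\cdot|$, identifies functionals with vectors and bilinear forms with matrices. Let $K^*$ be the dual unit ball of $X$, and $K_Y^*$ that of a subspace $Y$. Restriction maps $K^*$ onto $K^*_Y$, and the preimage of a proper face is a proper face. In particular, extreme points of $K_Y^*$ extend to extreme points of $K^*$.

For $x\neq0$, the subdifferential $\partial N(x)$ is the face of $K^*$ exposed by $x$. We call $x$ \emph{smooth} if this face is a point. The degenerate balls are polyhedra exactly when all these faces are polytopes. We say that $N$ has \emph{Hessian} $H$ at a smooth point $x$ if $\partial N(x+z)\subset\nabla N(x)+Hz+o(|z|)$.

We use three standard facts \cite{AK,Ro}. The map $\partial N$ is upper semicontinuous. Each extreme point of $\partial N(x)$ is a limit of gradients at points tending to $x$, which can be taken in any given set of full measure. The set where $\dim\partial N(x)\geq2$ is null for the Hausdorff measure $\cH^{d-1}$.

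To define curvature without regularity assumptions we use the parametrization of Minty and Moreau (see \cite{AA,Mo}). Each $s\in\R^d$ is uniquely a sum $s=x(s)+\phi(s)$ with $\phi(s)\in\partial N(x(s))$. Both summands are $1$-Lipschitz gradients of convex functions of $s$. Call $s$ \emph{regular} if $x(s)\neq0$, the derivative $P=Dx(s)$ exists, and $s$ is a Lebesgue point of $Dx$. The matrices $P$ and $Q=I-P$ are then symmetric and positive semidefinite. Put
\[
H=Q\adj P,\qquad\text{so that }0\leq H\leq I,
\]
where $\adj P$ is the adjugate matrix. We call $(x(s),\phi(s),H)$ an \emph{element}.

A \emph{frame of size $n$ in $Y$} consists of elements $(x_i,\phi_i,H_i)$, $1\leq i\leq n$, and a vector $v\in Y$ such that
\[
\phi_i(v)=0\ \text{ for all } i,\qquad \phi_1,H_1v,\dots,\phi_n,H_nv\ \text{ are linearly independent on }Y.
\]
The points $x_i$ need not lie in $Y$. The shadow rank $\nu(Y)$ is the largest size of a frame in $Y$.

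Propositions \ref{p:elements} and \ref{p:leaves} prepare Theorem A. Propositions \ref{p:cut}--\ref{p:lens} prepare Theorem B. We write $(a\wedge b)(y,y')=a(y)b(y')-a(y')b(y)$, and test functions $\zeta$ belong to $C_c^\infty(X\setminus\{0\})$.

\begin{prop}\label{p:elements}
Let $(x,\phi,H)$ be an element.
\begin{enumerate}
\item If $P$ is invertible, then $N$ has Hessian $H/\det P$ at $x$. Almost every $x$ arises in this way.
\item Suppose that $H\neq0$. Either $x$ is smooth, or $H$ has rank one and $\partial N(x)$ is a segment parallel to its range. Let $\phi'$ lie in the relative interior of $\partial N(x)$, let $z$ range over a compact set on which $Hz\neq0$, and let $\phi'+\xi\in\partial N(x+rz)$. Then $\xi\neq0$ for small $r>0$, and $\xi/|\xi|-Hz/|Hz|\to0$ uniformly as $r\to0$.
\item If $\Gamma$ is $C^1$ near $\partial K^*$, then
\begin{equation}\label{eq:parts}
\int\Gamma(\nabla N)\,\nabla N\wedge\nabla\zeta\,dx=-\int\zeta(x(s))\;\phi\wedge H\nabla\Gamma(\phi)\,ds .
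\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
If $\phi+\xi\in\partial N(x+z)$, then $x(s+z+\xi)=x+z$. Hence
\begin{equation}\label{eq:graph}
Qz=P\xi+o(|z|+|\xi|)\qquad(z,\xi\to0).
\end{equation}
Taking $z=0$ and using convexity gives $\partial N(x)\subset\phi+\ker P$. If $x$ is smooth, then $\xi\to0$ follows from $z\to0$. This proves the first assertion of part 1, and part 2 for invertible $P$. The map $s\mapsto x(s)$ is onto, and by the area formula it sends null sets and the set $\{\det P=0\}$ to null sets. This completes part 1.

If $P$ is singular and $H\neq0$, then $\ker P=\R\psi$ and $H$ is a positive multiple of $\psi\otimes\psi$. Let $z\to0$ with $|\psi(z)|\geq c|z|$. If $x$ is smooth, the $\psi$-component of \eqref{eq:graph} gives $|z|=o(|\xi|)$, and then $P\xi=o(|\xi|)$. Since $\xi(z)\geq0$, the direction of $\xi$ tends to that of $\psi(z)\psi$. If $\partial N(x)$ is a segment, the subgradients at $x+z$ tend to the endpoint that is larger on $z$. This proves part 2.

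Almost every $x$ has exactly one preimage $s$. For a $C^1$ function $g$, the area formula and the Piola identity $\operatorname{div}\adj P=0$ give
\[
\int g(\nabla N)\nabla\zeta\,dx=\int g(\phi)\,(\adj P)\nabla(\zeta\circ x)\,ds=-\int\zeta(x(s))\,H\nabla g(\phi)\,ds .
\]
Take $g(\phi)=\Gamma(\phi)\phi(y)$, evaluate on $y'$, and antisymmetrize in $y,y'$. The terms $\Gamma H(y,y')$ cancel, leaving \eqref{eq:parts}.
\end{proof}

Let $Z$ be a subspace of dimension at least $2$. Denote by $X_Z$ the open set of points $x$ that do not minimize $N$ on $x+Z$, and put $\pi_Z(x)=(x+Z,N(x))$. The fibers of $\pi_Z$ in $X_Z$ are the \emph{$Z$-leaves}. Each is the boundary of a convex body in a coset of $Z$. For $v\in X$, let $\chi_v$ be the indicator function of $\{\partial_vN>0\}$, and define
\[
\Theta_v(\zeta)=\int\chi_v\,\nabla N\wedge\nabla\zeta\,dx .
\]
We call $Z$ \emph{$v$-admissible} if $\chi_v=G\circ\pi_Z$ almost everywhere on $X_Z$, for some Borel function $G$ with values in $\{0,1\}$. This is a weak way of saying that the shadow boundary is a union of leaves. Our use of $\Theta_v$ is modelled on kinetic formulations such as that of \cite{JP}.

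\begin{prop}\label{p:leaves}
\begin{enumerate}
\item If $\Theta_v|_Z$ vanishes near a point of $X_Z$, then near that point $\chi_v$ agrees almost everywhere with a function of $\pi_Z$.
\item $Z$ is $v$-admissible if and only if $\Theta_v|_Z=0$.
\item Let $Z$ be $v$-admissible and let $x,x'$ lie on one leaf. If $a(v)>0$ for all $a\in\partial N(x)$, then $a(v)\geq0$ for all $a\in\partial N(x')$. The same holds with both inequalities reversed.
\end{enumerate}
\end{prop}

\begin{proof}
Choose linear coordinates such that the first $\dim Z$ axes span $Z$ and $\partial_1N\geq c>0$ near the given point. Replacing the first coordinate by $N$ is a bi-Lipschitz change of variables. It turns $\pi_Z$ into a coordinate projection. For $2\leq j\leq\dim Z$ it transforms
\[
\int\chi_v(\partial_1N\,\partial_j\zeta-\partial_jN\,\partial_1\zeta)\quad\text{into}\quad\int\widetilde\chi_v\,\partial_j\widetilde\zeta .
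\]
Lipschitz test functions are allowed by approximation, so part 1 follows.

If $\Theta_v|_Z=0$, the local functions from part 1 agree along each leaf, since leaves are compact and connected. They therefore define $G$. Conversely, suppose that $G$ exists. Outside $X_Z$ the gradient of $N$ vanishes on $Z$. So, on almost every coset of $Z$, the field $\chi_v\nabla N|_Z$ is the gradient of a Lipschitz function of $N$, namely a primitive of $G$. Its curl vanishes, which proves part 2.

In part 3, $\chi_v=1$ almost everywhere near $x$. By the charts above, the same is true near $x'$. Now take limits of gradients. The other case is identical.
\end{proof}

We turn to the construction of shattered sets. Say that a subspace $Y$ \emph{carries $n$ points} if there are a bounded set $C\subset Y$ and $\delta>0$ with the following property. For every sufficiently small $r>0$ there are $n$ points of $X$ which, for each $z'\in X$ with $|z'|\leq\delta$, are shattered by the balls of radius one centered in $r(z'+C)$. Put
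\[
\ex(Y)=\sup\{n: Y\text{ carries $n$ points}\}-\dim Y .
\]
Clearly $\vcdim(\cU_X)\geq d+\ex(X)$.

Let $h_D$ denote the support function of a set $D$, and write $h_p=h_{\partial N(p)}$. If $N(p)=1$, then
\begin{equation}\label{eq:blowup}
\frac{N(p+rq-rz)-1}{r}\longrightarrow h_p(q-z)\qquad(r\to0^+),
\end{equation}
locally uniformly in $z$. Let $\cF$ be the closure, under locally uniform convergence, of the functions $z\mapsto h_p(q-z)$. These are the functions that define degenerate balls.

The class $\cF$ is stable under translations, under $z\mapsto-z$, under the rescaling $f\mapsto\lambda f(\cdot/\lambda)$, and under addition of constants (replace $q$ by $q+tp$). It contains $h_D$ for every proper face $D$ of $K^*$. Indeed, it contains every $h_p$. Moreover $h_D(Mq+\cdot)-Mh_D(q)$ converges, as $M\to\infty$, to the support function of the face of $D$ exposed by $q$, and every proper face is reached by a chain of exposed faces. In particular, the extreme points of $K^*$ belong to $\cF$.

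\begin{prop}\label{p:cut}
Let $Y$ be a subspace.
\begin{enumerate}
\item If $a$ is an extreme point of $K^*$, then $\ex(Y)\geq\ex(Y\cap\ker a)$. In particular $\ex(Y)\geq0$.
\item If $D$ is a proper face of $K^*$ whose restrictions to $Y$ span a space of dimension at least $2$, then $\ex(Y)\geq\ex(Y\cap D^\perp)+1$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that $Y'\subset Y$ carries $n$ points, with data $C,\delta$. Suppose also that $f_1,\dots,f_l\in\cF$ are invariant under translations by $Y'$ and take all $2^l$ strict sign patterns on $Y$. We claim that $Y$ carries $n+l$ points.

After rescaling the functions, each pattern $\sigma$ occurs at some $z_\sigma\in Y$ with $|z_\sigma|\leq\delta/2$. For some $\delta'\leq\delta/2$ it persists on the compact set $z_\sigma+\overline C+\{|z'|\leq\delta'\}$. Approximate $f_j$ on these sets by $h_{p_j}(q_j-\cdot)$, and add the points $p_j+rq_j$. By \eqref{eq:blowup}, the choice of $\sigma$ prescribes their labels, while the choice of a point of $C$ prescribes the old labels. This proves the claim, and part 1 follows by taking $f_1=a$.

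For part 2, let $l\geq2$ be the dimension of the span and put $h=h_D$. We need $l+1$ functions. Choose extreme points $a_1,\dots,a_{l-1}$ of $D$ that are independent on $Y$, and a vector $z_0\in Y\setminus D^\perp$ on which they all vanish. The numbers $h(\pm z_0)$ are nonnegative and not both zero, say $h(-z_0)>0$. We add two functions to the $a_j$. Any strict pattern that these two take on the line $\R z_0$ can be combined with all signs of the $a_j$, by a small perturbation.

If $h(z_0)>0$, take $h(z)-1$ and $h(z-\eta z_0)-1$ with $\eta>0$ small. All four patterns occur on the line. If $h(z_0)=0$, take $h(z)-1$ and $h(-z)-1$. All patterns except $(+,+)$ occur on the line. For the remaining one, choose $z\in Y$ with prescribed signs of the $a_j(z)$. By symmetry assume that $a_1(z)>0$. For large $M$, the function $h$ is positive at both of the points $\pm(z+Mz_0)$. A large multiple of $z+Mz_0$ therefore has the required pattern.
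\end{proof}

The next statement allows two centers to share the labellings between them. It is related to the fact, known from Cover's count \cite{Co}, that a generic $n$-dimensional subspace of $\R^{2n}$ meets half of the orthants. Let $\one=(1,\dots,1)\in\R^n$, and let $\Pi$ be the orthogonal projection onto $\one^\perp$.

\begin{prop}\label{p:cover}
There is an orthonormal basis $o_1,\dots,o_n$ of $\R^n$ with the following property. For all $\sigma,\tau\in\{\pm1\}^n$ there are $y\in\R^n$ and $\epsilon=\pm1$ such that
\[
\sgn y_i=\tau_i,\qquad \sgn\big(\epsilon\langle o_j,\one+\Pi y\rangle\big)=\sigma_j\qquad(1\leq i,j\leq n).
\]
\end{prop}

\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis. Choose the $o_j$ so that any $n$ of the $2n+1$ vectors $e_i,o_j,\one$ are independent. This is possible because each of the relevant determinants is a nonzero analytic function on $SO(n)$. Consider the convex cones
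\[
C=\{\xi:\sigma_j\langle o_j,\xi\rangle>0\text{ for all }j\},\qquad D=\{\lambda\one+\Pi y:\lambda>0,\ \sgn y=\tau\}.
\]
We must show that $D$ meets $C$ or $-C$. If it does not, separation gives nonzero vectors $\xi\in-\overline C$ and $\xi'\in\overline C$, both nonnegative on $D$. Write $\xi=\mu\one+\eta$ and $\xi'=\mu'\one+\eta'$ with $\eta,\eta'\perp\one$. Then $\mu,\mu'\geq0$ and $\tau_i\eta_i,\tau_i\eta'_i\geq0$. In the identity
\[
\sum_j\langle\xi,o_j\rangle\langle\xi',o_j\rangle=n\mu\mu'+\sum_i\eta_i\eta_i',
\]
the terms on the left are nonpositive and those on the right are nonnegative. So they all vanish. The relation $\sum_j\langle\xi,o_j\rangle o_j=\mu\one+\sum_i\eta_ie_i$ and its analogue for $\xi'$ are therefore nontrivial relations with disjoint supports. Each involves at least $n+1$ of the $2n+1$ vectors, which is impossible.
\end{proof}

Call a subspace $W$ \emph{free} if the positive multiples of restrictions of extreme points of $K^*$ are dense in $W^*$.

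\begin{prop}\label{p:lens}
If $W$ is free, has dimension $2n$, and has a frame of size $n$, then $\ex(W)\geq n$.
\end{prop}

\begin{proof}
Let $(x_i,\phi_i,H_i)$ and $v$ form the frame. By homogeneity, the conclusions of Proposition \ref{p:elements}(2) remain true if we rescale $x_i$ so that $N(x_i)=1$. If some $\phi_i$ is an endpoint of a segment $\partial N(x_i)$, move it slightly inside. Then move $v$ slightly within $W$ to restore the equations $\phi_i(v)=0$. Independence is preserved.

Put $w_i=H_iv/H_i(v,v)$ and $w=(w_1,\dots,w_n)$, so that $w(v)=\one$. Write
\[
\partial N(x_i)=[b_i-c_iw_i,\,b_i+c_iw_i],\qquad \phi_i=b_i+\kappa_ic_iw_i,
\]
with $c_i\geq0$ and $|\kappa_i|<1$, taking $\kappa_i=0$ if $c_i=0$. The functionals $b_i,w_i$ are coordinates on $W$, and $b_i(v)+\kappa_ic_i=0$.

For small $r>0$ define $p_i=\lambda_ix_i+r\kappa_iv$. Here $\lambda_i=1+O(r)$ is chosen, by the intermediate value theorem, so that $N(p_i+rv)+N(p_i-rv)=2$. The first $2n$ points will be $\pm p_i$. Set
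\[
S_i(z)=N(p_i+rz)+N(p_i-rz)-2,\qquad T_i(z)=N(p_i+rz)-N(p_i-rz).
\]
The function $S_i$ is even, $T_i$ is odd, and the distance from $rz$ to $\pm p_i$ is $1+(S_i(z)\mp T_i(z))/2$. Thus:
\begin{itemize}
\item if $T_i=0$ and $S_i\neq0$, both points have the same label, decided by the sign of $S_i$;
\item if $|T_i|>|S_i|$, they have different labels, decided by the sign of $T_i$.
\end{itemize}

We need two estimates near $v$. Expanding $N$ at $x_i$ and using $|\kappa_i|<1$, we get
\begin{equation}\label{eq:ST}
T_i(v+u)/r\to2b_i(u),\qquad S_i(v+u)/r\to2c_iw_i(u)\qquad(r\to0),
\end{equation}
uniformly for $u$ in a fixed neighborhood of $0$ in $X$. Next, let $u$ range over a compact set on which $w_i(u)\neq0$. For every sufficiently small $\theta>0$, and then all sufficiently small $r$,
\begin{equation}\label{eq:signS}
\sgn S_i(v+\theta u)=\sgn w_i(u).
\end{equation}
Indeed, $S_i(v)=0$, so the mean value theorem gives $S_i(v+\theta u)=r\theta(\xi-\xi')(u)$. Here $\phi_i+\xi$ and $\phi_i+\xi'$ are subgradients at points $x_i+(r/\lambda_i)((\kappa_i\pm1)v+O(\theta))$. By Proposition \ref{p:elements}(2), the directions of $\xi$ and $-\xi'$ are within $O(\theta)+o(1)$ of that of $w_i$.

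Now fix a labelling of the points $\pm p_i$ and of $n$ further points, still to be chosen. Let $J$ be the set of indices $i$ for which $\pm p_i$ have equal labels. Put $\tau_i=-1$ if both are to be inside the ball, and $\tau_i=1$ otherwise. Put $\sigma_j=-1$ if the $j$th further point is to be inside, and $\sigma_j=1$ otherwise. Take $y$ and $\epsilon$ from Proposition \ref{p:cover}. Define $u_0\in W$ by
\[
w(u_0)=y,\qquad b_i(u_0)=0\quad(i\in J),\qquad b_i(u_0)=\pm(c_i|y_i|+1)\quad(i\notin J),
\]
where $\epsilon b_i(u_0)>0$ exactly when $p_i$ is to be inside.

We use centers $rz$ with $z=\epsilon(v+\theta u)$ and $u$ near $u_0$. The functionals
\[
\ell_j(z)=\big\langle o_j,\ \Pi w(z)+\theta(w(z)-\Pi w(z))\big\rangle
\]
satisfy $\ell_j(\epsilon(v+\theta u_0))=\epsilon\theta\big(\langle o_j,\one+\Pi y\rangle+O(\theta)\big)$. Fix $\theta$ so small that, for every labelling, these numbers have the signs $\sigma_j$ and \eqref{eq:ST}, \eqref{eq:signS} apply for $u$ near $u_0$. Since $W$ is free, we may replace the $\ell_j$ by extreme points of $K^*$ that have the same signs at these finitely many points. These belong to $\cF$, so \eqref{eq:blowup} provides the $n$ further points.

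There is now a neighborhood of $u_0$ in $X$, independent of $r$, on which the following holds for all small $r$. The further points and the pairs with $i\notin J$ have the correct labels, and $\sgn S_i(z)=\tau_i$ for $i\in J$. It remains to solve $T_i(z)=0$ for $i\in J$.

Take a small cube in $W$ centered at $u_0$, along which only the coordinates $b_i$ with $i\in J$ vary. By \eqref{eq:ST}, $T_i(z)$ has opposite signs on the two faces of this cube corresponding to $b_i$. This remains true after translating the cube by any vector of $X$ that is sufficiently small, independently of $r$. The Poincar\'e--Miranda theorem gives a common zero in each such translate. Hence $W$ carries $3n$ points.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem A]
Put $\nu=\nu(Y)$. We may assume that $\dim Y\geq2\nu+2$. Fix a frame of size $\nu$ in $Y$, and let $Y_0=Y\cap\bigcap_i\ker\phi_i$. Let $\cO$ be the nonempty open set of those $v\in Y_0$ for which the $H_iv$ are independent on $Y_0$. For $v\in\cO$, the space
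\[
L_v=\{y\in Y_0:H_i(v,y)=0\text{ for all }i\}
\]
has dimension $\dim Y-2\nu\geq2$ and depends smoothly on $v$. Since there is no larger frame, every element satisfies
\begin{equation}\label{eq:max}
(\phi\wedge Hv)|_{L_v}=0\qquad\text{whenever }v\in\cO\text{ and }\phi(v)=0 .
\end{equation}
Steps 1--3 show that every $L_v$ is Euclidean.

\medskip\noindent\emph{Step 1: $L_v$ is $v$-admissible.}
Fix $v\in\cO$. We claim that
\[
\big|(\phi\wedge Hv)|_{L_v}\big|\leq C|\phi(v)|
\]
for all elements. Let $\alpha$ be the norm of $\phi|_{Y_0}$. The left side is at most $C\alpha$, so we may assume that $\alpha>0$ and that $|\phi(v)|/\alpha$ is small. There is then $v'\in\cO\cap\ker\phi$ with $|v-v'|=|\phi(v)|/\alpha$. By \eqref{eq:max} at $v'$, the left side is at most $C\alpha|v-v'|$, as claimed.

Let $\beta$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Apply \eqref{eq:parts} with $\Gamma(\phi)=\beta(\phi(v)/\varepsilon)$, and restrict to $L_v$. The integrand on the right is bounded uniformly in $\varepsilon$, has bounded support, and vanishes unless $0<\phi(v)<\varepsilon$. Letting $\varepsilon\to0$ gives $\Theta_v|_{L_v}=0$.

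\medskip\noindent\emph{Step 2: elliptic leaves.}
Let $x$ be as in Proposition \ref{p:elements}(1), with gradient $\phi$. In this step $H$ denotes the Hessian at $x$. Suppose that $v\in\cO$, $\phi(v)=0$ and $\phi|_{L_v}\neq0$. We show that the $L_v$-leaf through $x$ is an ellipsoid.

By \eqref{eq:max}, there are a linear combination $B$ of the $H_i$ and a number $\mu$ such that $Hv=Bv+\mu\phi$ on $Y_0$. Define
\[
q(y)=\phi(y)+\tfrac12B(y,y),\qquad y\in L_v .
\]
Given $u,y\in L_v$, put $v_t=v+tu$. Choose a smooth curve $y_t\in L_{v_t}$ with $y_0=y$ and $\phi(y_t)=\phi(y)$, and let $\dot y$ be its derivative at $0$. Differentiating $B(v_t,y_t)=0$ and using $\phi(\dot y)=0$, we obtain
\begin{equation}\label{eq:deriv}
H(v,\dot y)=B(v,\dot y)=-B(u,y).
\end{equation}

First let $\phi(y)=0$ and take $u=y$. Then \eqref{eq:max} gives $H(v_t,y_t)=0$ for small $t$. Differentiating and using \eqref{eq:deriv}, we find that
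\begin{equation}\label{eq:HB}
H(y,y)=B(y,y)\qquad(y\in L_v\cap\ker\phi).
\end{equation}
If in addition $x+y$ lies on the leaf, then $N$ is constant on $[x,x+y]$. So $H(y,y)=0$ and $q(y)=0$.

All other points $x+y$ of the leaf have $\phi(y)<0$. For such a point, the intermediate value theorem gives $\lambda_t=1+o(t)$ such that
\[
x_t=x+y-\lambda_ty_t=x-t\dot y+o(t)
\]
has norm $N(x)$. Thus $x_t$ and $x+y$ lie on one $L_{v_t}$-leaf. By \eqref{eq:deriv}, every subgradient at $x_t$ takes on $v_t$ the value
\[
t\big(\phi(u)-H(v,\dot y)\big)+o(t)=t\,\nabla q(y)(u)+o(t).
\]
Suppose that $\nabla q(y)(u)>0$, and let $a\in\partial N(x+y)$. Step 1 and Proposition \ref{p:leaves}(3) give $t\,a(v+tu)\geq0$ for small $t$ of both signs. Hence $a(v)=0$ and $a(u)\geq0$. Since $a|_{L_v}\neq0$, it follows that $\nabla q(y)$ is a multiple of $a|_{L_v}$.

Consequently $q$ is constant along Lipschitz paths in the part of the leaf where $\phi(y)<0$, and so it is locally constant there. It vanishes on the remaining part, which contains $y=0$. By connectedness, it vanishes on the whole leaf. Choose a point enclosed by the leaf at which $q\neq0$. Every line in $L_v$ through this point contains two zeros of $q$. So $B$ is definite on $L_v$, and the leaf is an ellipsoid.

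\medskip\noindent\emph{Step 3: the central leaf.}
Fix $v\in\cO$ and $y\in L_v\setminus\{0\}$. Call a point \emph{signed} if its subgradients are all positive on $v$ or all negative on $v$. The points $y$ and $-y$ lie on one leaf, and $\partial N(-y)=-\partial N(y)$. By Proposition \ref{p:leaves}(3), $y$ is not signed.

We claim that there are points $x_j\to y$, as in Proposition \ref{p:elements}(1), with $\partial_vN(x_j)\to0$. Otherwise $|\partial_vN|\geq c>0$ almost everywhere in a ball around $y$. Take the ball so small that all subgradients at its points are positive on $y$. Both signs of $\partial_vN$ occur in it, since $y$ is not signed, and each sign persists on an open set.

Join these two open sets by a segment that avoids the $\cH^{d-1}$-null set $\{\dim\partial N\geq2\}$. The signed points of either sign form an open set, so the segment contains a point $p$ that is not signed. The extreme points of $\partial N(p)$ are limits of gradients. Hence $\partial N(p)$ is an edge $[a,b]$ with $a(v)\geq c$ and $b(v)\leq-c$. As $a(y),b(y)>0$, the endpoints are independent on $Y$. This contradicts the assumption that $Y$ is ridge-free.

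Now put $v_j=v-\big(\partial_vN(x_j)/\partial_yN(x_j)\big)y$. Then $v_j\to v$, and Step 2 applies to $x_j,v_j$ for large $j$. The resulting ellipsoids converge to the sphere of radius $N(y)$ in $L_v$. Therefore $L_v$ is Euclidean, and the first assertion is proved.

\medskip

From now on $X$ is smooth, and we take $Y=X$, which is ridge-free. The map $s\mapsto x(s)$ is then a homeomorphism from $\R^d\setminus K^*$ onto $X\setminus\{0\}$. We shall find a subspace of codimension $\nu$ in which the planes contained in spaces of the form $L_v$, for various frames, are dense.

\medskip\noindent\emph{Step 4: choice of a direction.}
Let $\Sigma_v=\{s\notin K^*:\phi(s)(v)=0\}$. The set of pairs $(s,v)$ with $s\in\Sigma_v$ is a Lipschitz hypersurface with normal $(Qv,\phi)$. The coarea formula \cite{Fe}, applied to its two projections, gives for Borel $f\geq0$
\begin{equation}\label{eq:coarea}
\int\!\!\int_{\Sigma_v}f\,d\cH^{d-1}(s)\,dv=\int_{\R^d\setminus K^*}\int_{\ker\phi(s)}f\,\frac{|Qv|}{|\phi|}\,d\cH^{d-1}(v)\,ds .
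\end{equation}
So, for almost every $v$, bounded parts of $\Sigma_v$ have finite $\cH^{d-1}$-measure and almost all points of $\Sigma_v$ are regular. Define the bounded forms $\omega_s=\phi\wedge Hv/|Qv|$, with $\omega_s=0$ if $Qv=0$.

For $\gamma\in C_c^\infty(X)$, the function $\Gamma(\phi)=\int_{\{\phi(v)>0\}}\gamma(v)\,dv$ has gradient $|\phi|^{-1}\int_{\ker\phi}\gamma(v)v\,d\cH^{d-1}$. Insert it in \eqref{eq:parts} and use \eqref{eq:coarea}. Since $\gamma$ is arbitrary, for almost every $v$ and all $\zeta$,
\begin{equation}\label{eq:slice}
\Theta_v(\zeta)=-\int_{\Sigma_v}\zeta(x(s))\,\omega_s\,d\cH^{d-1}(s).
\end{equation}
By Fubini's theorem, $\{\partial_vN=0\}$ is also null for almost every $v$. Call $v$ \emph{generic} if it has all these properties.

Take a frame of size $\nu$, with direction $v_0$ and regular parameters $s_i$. Then $Q_iv_0\neq0$. For $|v-v_0|<\rho$ and $s$ near $s_i$,
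\[
\phi(s)(v)=\langle Q_iv_0,s-s_i\rangle+O(\rho)+o(|s-s_i|).
\]
For a suitable constant $C$ and small $\rho$, this function changes sign within distance $C\rho$ of $s_i$ on every line parallel to $Q_iv_0$ that passes within $\rho$ of $s_i$. Thus $\Sigma_v\cap\{|s-s_i|<C\rho\}$ has measure at least $c\rho^{d-1}$.

For fixed $\varepsilon>0$, consider the part of this set where $|P-P_i|>\varepsilon$. By \eqref{eq:coarea} and the Lebesgue point property, its measure is $o(\rho^{d-1})$ on average over $|v-v_0|<\rho$. Taking $\varepsilon$ and then $\rho$ small, we find a generic $v$ such that the essential range $\cL$ of $s\mapsto\omega_s$ on $\Sigma_v$ contains $\nu$ forms with nonzero exterior product. Fix this $v$.

Let $\cS$ be the linear span of $\cL$. By \eqref{eq:slice} and Proposition \ref{p:leaves}(2), a subspace is admissible exactly when all forms in $\cS$ vanish on it. There is no frame of size $\nu+1$, so every product of $\nu+1$ members of $\cS$ is zero. Hence all members of $\cS$ have rank at most $2\nu$. If $\omega\in\cS$ has rank $2\nu$, the identity $\omega^\nu\wedge\omega'=0$ shows that every $\omega'\in\cS$ vanishes on $\ker\omega$. (This is a skew form of an argument of Flanders \cite{Fl}.) So $\ker\omega$ is admissible.

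The sum of the $\nu$ forms found above has rank $2\nu$. Call it $\omega$, put $L=\ker\omega$, and let $Z$ be a maximal admissible subspace containing $L$. Let $A=Z^\perp$, and write $\chi_v=G\circ\pi_Z$, with $G$ defined on the open convex set $\pi_Z(X_Z)$.

\medskip\noindent\emph{Step 5: moving elements along leaves.}
Let $z\notin Z$ and $Z'=Z+\R z$. We first show that the distribution $\partial_zG$ is nonzero. Otherwise $\chi_v=G'\circ\pi_{Z'}$ almost everywhere on $X_Z$, for some $G'$ on $\pi_{Z'}(X_{Z'})$.

Consider $x\in X_{Z'}\setminus X_Z$ with $\partial_vN(x)\neq0$, and choose $z'\in Z'$ with $N(x+z')<N(x)$. For small $\varepsilon>0$, the coset $x+\varepsilon z'+Z$ contains a point $x_\varepsilon\in X_Z$ of norm $N(x)$. Every limit point of $x_\varepsilon$ as $\varepsilon\to0$ is normed by $\nabla N(x)$, since this functional vanishes on $Z$. By smoothness, $\nabla N(x_\varepsilon)\to\nabla N(x)$.

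So $\chi_v$ has the same constant value near $x$ and near $x_\varepsilon$, for small $\varepsilon$. These two points lie on one $Z'$-leaf. It follows that $\chi_v=G'\circ\pi_{Z'}$ almost everywhere near $x$ as well. Thus $Z'$ is admissible, contrary to the choice of $Z$.

Now take a leaf lying over a point of the support of $\partial_zG$. By Proposition \ref{p:leaves}(1), $\Theta_v|_{Z'}$ does not vanish near any point of this leaf. Every direction in $Z^*$ is an outer normal of the leaf. Using \eqref{eq:slice} and the continuity of $\nabla N$, we obtain the following.

\begin{quote}
$(*)$ For every $z\notin Z$ and every nonzero $\theta\in Z^*$ there is a regular $s\in\Sigma_v$ such that $\phi|_Z$ is as close in direction to $\theta$ as we wish, and $\omega_s=\phi\wedge w\in\cL$ with $w\in A$ and $w(z)\neq0$.
\end{quote}
The last assertion holds because $\omega_s$ can be chosen nonzero on $Z'$, while it vanishes on $Z$.

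\medskip\noindent\emph{Step 6: $\dim A=\nu$.}
Take $\omega'=\phi\wedge w$ from $(*)$ with $\phi|_L\neq0$. The functionals $w$ obtained in this way span $A$. Choose $y\in L$ with $\phi(y)=1$. Since $w$ vanishes on $\ker\omega$, we have $w=\omega(z_0,\cdot)$ for some $z_0$. Adding a multiple of $y$, we may assume that $\phi(z_0)=0$. Also $w(z_0)=0$, so $\omega'(z_0,\cdot)=0$ and $\omega'(y,\cdot)=w$.

For small $t\neq0$, the form $\omega+t\omega'$ has rank $2\nu$, so its kernel $L'$ is admissible. Let $G'$ be the corresponding function. The kernel $L'$ contains $y-tz_0$. It also contains $L\cap\ker\phi$, and hence a nonzero vector $y'\in Z$.

On the convex set $\{(x,\rho):\rho>N(x)\}$, both $G(x+Z,\rho)$ and $G'(x+L',\rho)$ agree almost everywhere with $\chi_v(x+\lambda y')$, where $\lambda>0$ is defined by $N(x+\lambda y')=\rho$. So $G$ has zero derivative along $L'$. By Step 5, $L'\subset Z$, and therefore $z_0\in Z$.

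This proves that $A\subset\omega(Z,\cdot)$. The reverse inclusion holds because $\omega$ vanishes on $Z$. Thus $\dim A=\dim Z-\dim L=2\nu-\dim A$.

\medskip

Finally, let $E$ be any plane in $Z$. Since $\dim Z\geq\nu+2$, there are independent $\theta_1,\dots,\theta_\nu\in Z^*$ vanishing on $E$. Apply $(*)$ successively, taking at each stage $z\notin Z$ in the kernel of the functionals $w_i$ already chosen. We get elements whose $w_i$ form a basis of $A$ and whose $\phi_i|_Z$ are close in direction to the $\theta_i$.

These elements form a frame of size $\nu$ with $L_v=Z\cap\bigcap_i\ker\phi_i$. This space is Euclidean by Step 3, and it contains a plane as close to $E$ as we wish. So the parallelogram law holds in $E$. As $E$ was arbitrary, $Z$ is Euclidean.
\end{proof}

\begin{remark*}
Suppose that $Y$ is ridge-free and $\dim Y-2\nu(Y)\geq2$. At the points $x_j$ of Step 3, the form $B$ of Step 2 is definite on $L_{v_j}$. By \eqref{eq:HB}, the norm then has a Hessian of rank at least $\dim Y-2\nu(Y)-1$ at these points.
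\end{remark*}

\begin{proof}[Proof of Theorem B]
We have $\ex(X)\leq k$. Call the passage from $Y$ to $Y\cap D^\perp$ in Proposition \ref{p:cut}(2) a \emph{cut}. After $m$ cuts starting from $X$, we have $0\leq\ex(Y)\leq k-m$. In particular, at most $k$ cuts are possible. At each stage put $n=k-m+1$.

If the current space $Y$ is not ridge-free, cut with an offending edge. This lowers the dimension by $2$. Otherwise, if $K_Y^*$ has a proper face of dimension between $1$ and $2n$, cut with its preimage in $K^*$. This lowers the dimension by at most $2n+1$. When neither is possible, stop. The final space $Y$ is ridge-free and has codimension at most
\[
\sum_{j=0}^{m-1}\big(2(k-j)+3\big)=m(2k+4-m).
\]

Suppose that $Y$ has a frame of size $n$, with direction $v$. The common kernel in $Y$ of its $2n$ functionals does not contain $v$, because $H_1(v,v)>0$. Let $W\ni v$ be a complement of this kernel in $Y$. Then $\dim W=2n$, and the frame is a frame in $W$.

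Let $V$ be a nonzero subspace of $Y^*$ of codimension at most $2n$. Every extreme point of $K_Y^*\cap V$ lies in a proper face of $K_Y^*$ of dimension at most $2n$, so it is an extreme point of $K_Y^*$. Hence $V$ is spanned by restrictions of extreme points of $K^*$. Taking $V=\{a:a|_W\in\R\ell\}$ for $\ell\in W^*\setminus\{0\}$, and using symmetry, we see that $W$ is free. Taking $V=W^\perp$ (if $W\neq Y$), we see that Proposition \ref{p:cut}(1) gives $\ex(Y)\geq\ex(W)$. By Proposition \ref{p:lens}, $\ex(Y)\geq n$, a contradiction. Therefore $\nu(Y)\leq k-m$.

\medskip

Suppose next that all the faces $\partial N(p)$ are polytopes. Let $Y$ be ridge-free and $p\in Y\setminus\{0\}$. The endpoints of any edge of $\partial N(p)$ are proportional on $Y$ and have the same nonzero value at $p$, so they agree on $Y$. Since the graph of a polytope is connected, $\partial N(p)$ restricts to a single functional on $Y$. Thus every proper face of $K_Y^*$ is a point, and only cuts with edges occur. If $X$ is smooth, no cut occurs. This proves part 1.

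\medskip

For part 2, let $H_0$ be a Hessian of rank at least $3k+2$ at a point $x_0$, and put $\phi_0=\nabla N(x_0)$. This is an exposed point of $K^*$. Since $H_0x_0=0$, the form $H_0$ has the same rank on $\ker\phi_0$.

Start from $\ker\phi_0$, as Proposition \ref{p:cut}(1) permits. Cut as long as $Y$ is not ridge-free or $K_Y^*$ has a proper face of dimension $1$ or $2$. After $m\leq k$ cuts we reach a ridge-free $Y$ of codimension at most $3m+1$, with $\ex(Y)<n=k-m+1$. The semidefinite form $H_0$ has rank at least $3k+2-3m\geq2n$ on $Y$.

Suppose again that $Y$ has a frame of size $n$. Perturbing its direction $v$ within $Y\cap\bigcap_i\ker\phi_i$, we may assume that $H_0(v,v)>0$. Let $T\subset Y^*$ be the span of the $2n$ functionals of the frame, and let $R=\{(H_0z)|_Y:z\in Y\}$. Both spaces have dimension at least $2n$, and neither is contained in $v^\perp$. We look for a subspace $\Psi\subset v^\perp$, spanned by extreme points of $K_Y^*$, such that
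\begin{equation}\label{eq:Psi}
\Psi\oplus T=Y^*,\qquad\Psi+R=Y^* .
\end{equation}
If $\dim Y=2n$, take $\Psi=0$.

Otherwise, consider $C=K_Y^*\cap v^\perp$, which has dimension at least $2$. Since $K_Y^*$ has no proper faces of dimension $1$ or $2$, the body $C$ has no edges, and its extreme points are extreme in $K_Y^*$. These points are not contained in any finite union of proper subspaces of $v^\perp$. Indeed, suppose they were. Take a face of $C$, possibly $C$ itself, of least dimension among those contained in none of these subspaces. It has positive dimension, and its relative boundary lies in finitely many hyperplanes of its affine hull. So it is a polytope and has an edge, which is impossible.

We can therefore choose $\dim Y-2n$ extreme points of $C$ one at a time. Each is chosen outside the span of $T$ and the previous points, and also outside the span of $R$ and the previous points unless that span is already $Y^*$. The spans to be avoided meet $v^\perp$ in proper subspaces. The chosen points span a space $\Psi$ satisfying \eqref{eq:Psi}.

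Let $W\subset Y$ be the common kernel of $\Psi$. It has dimension $2n$ and contains $v$. By \eqref{eq:Psi}, the frame is a frame in $W$, and every functional on $W$ is the restriction of some $H_0z$. Gradients at smooth points of the form $x_0+tz+o(t)$ are exposed points of $K^*$, and they restrict on $W$ to $tH_0z+o(t)$. Hence $W$ is free. Propositions \ref{p:cut}(1) and \ref{p:lens} give $\ex(Y)\geq\ex(W)\geq n$, a contradiction. So $\nu(Y)\leq k-m$ in this case too.
\end{proof}

\section{Final remarks}

Two families of examples show how close the Main Theorem is to being optimal. In both, $1\leq k\leq d$, and points are written $(y,u)\in\R^{d-k+1}\times\R^{k-1}$.

The first is the cylinder norm $\max\{|y|,\|u\|_\infty\}$, whose degenerate balls are polyhedra. In a shattered set, choose at most $2(k-1)$ points attaining the extreme values of the coordinates $u_i$. A ball containing them imposes no condition on the $u$-coordinates of the other points. So the $y$-coordinates of those points are shattered by Euclidean balls, and
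\[
\vcdim(\cB_X)\leq2(k-1)+(d-k+2)=d+k.
\]
The unit sphere of a Euclidean subspace of dimension at least $2$ meets each supporting hyperplane $u_i=\pm1$ in at most one point. Thus $|y|=1$ on that sphere, and $e(X)=d-k+1$.

The second is the smooth norm with unit ball
\[
|y|^2+\sum_i(\cosh u_i-1)\leq1.
\]
Its translates have the form $\{|y|^2+g\leq0\}$, where $g$ lies in the $(d+k)$-dimensional span of $1$, the $y_j$ and the $e^{\pm u_i}$. By the theorem of Wenocur and Dudley \cite{WD} on such classes, $\vcdim(\cU_X)\leq d+k$. On a central ellipse in the unit sphere we can write $u_i=\alpha_it+\overline{\alpha_i}/t$ with $t\in\mathbb C$, $|t|=1$. Analytic continuation shows that $\sum_i\cosh u_i$ is a Laurent polynomial in $t$. If some $\alpha_i\neq0$, this sum grows exponentially along a generic ray. So all the $\alpha_i$ vanish, and again $e(X)=d-k+1$.

We do not know whether $d-k$ can be replaced by $d-k+1$ in part 3 of the Main Theorem. Nor have we proved \eqref{eq:threshold} for arbitrary norms. The loss in part 1 comes from faces of the dual ball of intermediate dimension, each of which costs many dimensions in Proposition \ref{p:cut} and gains only one point.

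For polyhedral norms the radius can be used to gain one more point in odd dimensions. This shows that the value computed in \cite{De,GK} is extremal.

\begin{prop}
If $X$ is polyhedral, then $\vcdim(\cU_X)\geq\lfloor3d/2\rfloor$ and $\vcdim(\cB_X)\geq\lfloor(3d+1)/2\rfloor$. Thus the cube minimizes both quantities among centrally symmetric $d$-polytopes.
\end{prop}

\begin{proof}
Since $e(X)=1$, only the second inequality for odd $d$ does not follow from \eqref{eq:threshold}. A polyhedral subspace of dimension at least $2$ is not smooth. By the proof of Theorem B(1), it is not ridge-free. So $(d-1)/2$ cuts with edges lead from $X$ to a line $Y$.

All faces of $K^*$ are exposed. The proof of Proposition \ref{p:cut} therefore gives $3(d-1)/2$ functions of the form $h_p(q-z)$, invariant along $Y$. When the functions from each cut are rescaled to a much smaller scale than those from later cuts, they take all strict sign patterns together. Add the two functions $\pm a$, where $a$ is a vertex of $K^*$ that does not vanish on $Y$.

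For bounded $z,\rho$ and small $r$, the ball with center $rz$ and radius $1+r\rho$ contains $p+rq$ exactly when $h_p(q-z)\leq\rho$. Small values of $\rho$ and movements of $z$ along $Y$ do not affect the first $3(d-1)/2$ labels. They do produce all four sign patterns of $(a(z)-\rho,\,-a(z)-\rho)$. Hence $(3d+1)/2$ points are shattered.
\end{proof}

\end{document}
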